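# Sample size thresholds for Fisher's discriminant analysis when only some components are sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Qi proved the consistency of sparse Fisher's discriminant analysis with thresholded linear constraints, assuming that every component $\alpha_j$ and every constraint vector $\Sigma\alpha_j$ has a small $l_1$ norm. This paper determines how far that assumption can be relaxed. We consider a fixed number of normal classes under their regularity conditions, with a mild restriction on the constants, $p\ge n^{1+\epsilon}$, and an $l_1$ bound $\Lambda$ between a large constant and $o(\sqrt{n/\log p})$. For every set of components assumed to be sparse, and every member of that set, we obtain a necessary and sufficient condition for uniformly consistent estimation, together with the minimax rate. If only the target is assumed sparse, the first component requires nothing more, the last requires $n\gg p^{1/2}$, and an intermediate one requires $n\gg p^{1-1/(d+1)}$. The integer $d$ is an explicit function of the eigenvalue spacing and the condition number of $\Sigma$. Sparsity of all the constraint vectors removes these requirements under an explicit bound on the condition number, and otherwise replaces $d+1$ by $\max(d-1,2)$. For sparse constraint vectors we also determine when the constraint subspaces can be estimated. A component may be estimable although the constraints that define it are not.

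**Short title**: Thresholds for partially sparse FDA

## 1 Introduction

Fisher's discriminant analysis summarizes the differences among $K$ classes by ordered components $\alpha_1,\dots,\alpha_{K-1}$. When the dimension $p$ is much larger than the sample size $n$, a component cannot be estimated without a structural assumption, and the usual one is sparsity. Sparse discriminant methods and their theory can be found in Cai and Liu (2011), Witten and Tibshirani (2011), Qi et al. (2015), Mai, Yang and Zou (2019), Gaynanova (2020) and Bing, Li and Wegkamp (2024).

Put $s_n=\sqrt{\log p/n}$. Luo and Qi (2015, Theorem 4.2) estimated $\alpha_1$ with squared error of order $\|\alpha_1\|_1^2s_n$, with no sparsity required of the other components. A later component $\alpha_i$ is orthogonal to $\Sigma\alpha_1,\dots,\Sigma\alpha_{i-1}$, where $\Sigma$ is the within-class covariance matrix, and they estimated these constraints by thresholding. Their bound for $\alpha_i$ and for the constraint subspaces (Theorem 4.4) is $\Lambda_p^2s_n$, where
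$$\Lambda_p=\max_{1\le j\le K-1}\{\|\alpha_j\|_1,\ \|\Sigma\alpha_j\|_1\}.$$
Thus $2(K-1)$ vectors must be sparse in order to estimate one of them. Cai and Zhang (2019) found minimax rates for two classes, where there is only one component. Gao et al. (2015) showed that, in canonical correlation analysis, dense directions which come after the sparse ones do not change the minimax rate. These results do not cover a sparse component that is preceded by a dense one.

The purpose of this paper is to settle that case for every pattern of sparse components. The answer depends on the position of the target, and not monotonically. For example, let $K=4$, let the eigenvalues of $\Sigma$ lie in $[0.1,10]$, and let each Fisher eigenvalue be at most half of the preceding one. Suppose that the $l_1$ norm of the target is at most a large constant. Under the conditions of Section 2, uniformly consistent estimation is possible if and only if $n$ is of larger order than the following quantities.

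| Further sparsity assumed | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ |
|---|---|---|---|
| none | $\log p$ | $p^{4/5}$ | $p^{1/2}$ |
| all $\Sigma\alpha_j$ | $\log p$ | $p^{2/3}$ | $p^{1/2}$ |

With $n\gg p^{1/2}$ observations one can find the sparse components. The remaining difficulty is to decide which of them is the $i$-th, and this depends on the eigenvalues of the dense components.

Such an eigenvalue resembles the explained variance of a dense regression with unknown design covariance. Verzelen and Gassiat (2018) showed that the explained variance cannot be estimated consistently when $p\ge n^{1+\epsilon}$. Kong and Valiant (2018) estimated it to a prescribed accuracy by polynomial approximation, and gave lower bounds of the corresponding form. Our use of polynomial approximation and moment matching follows these two papers. To locate the thresholds exactly, we prove a Kullback–Leibler bound in which each matched moment contributes one factor $n/p$. We combine it with a sharp statement of how far a dense eigenvalue must move to change the index of a sparse component.

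Section 2 fixes the notation and the conditions. Section 3 constructs the estimators, and Section 4 states the results. Appendix A contains the proofs of the theorems and Appendix B those of the lemmas.

## 2 Fisher's discriminant analysis

We write $\|\cdot\|$ for the Euclidean and operator norms and $e_j$ for the coordinate vectors. The relation $A\preceq A'$ means that $A'-A$ is nonnegative definite. The letters $c$ and $C$ denote positive constants independent of $n$, $p$ and $\Lambda$.

Fix $K\ge3$ and let $r=K-1$. The sample consists of $n$ independent observations, of which a nonrandom number $n_k\ge n/(2K)$ come from $N_p(\mu_k,\Sigma)$. We assume $\sum_k\mu_k=0$ and put $B=K^{-1}\sum_k\mu_k\mu_k^T$. The component $\alpha_j$ maximizes $\alpha^TB\alpha$ subject to $\alpha^T\Sigma\alpha=1$ and $\alpha^T\Sigma\alpha_k=0$ for $k<j$. The maximum is $\lambda_j$. Let $Q_j$ be the orthogonal projection onto the constraint subspace $\mathrm{span}\{\Sigma\alpha_1,\dots,\Sigma\alpha_j\}$.

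Choose $\eta_1,\dots,\eta_K\in\mathbb R^r$ with $\sum_k\eta_k=0$ and $K^{-1}\sum_k\eta_k\eta_k^T=I$. Define
$$M=K^{-1}\sum_k\mu_k\eta_k^T,\qquad G=M^T\Sigma^{-1}M.$$
Then $\mu_k=M\eta_k$ and $B=MM^T$. The $r\times r$ matrix $G$ has eigenvalues $\lambda_j$. In terms of its unit eigenvectors $v_j=v_j(G)$,
$$\alpha_j=\lambda_j^{-1/2}\Sigma^{-1}Mv_j.\tag{2.1}$$

Fix constants $c_0>1$, $c_1>0$, $0<q<1$ and $c_3>q^{-r}$.

**Condition 1.** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$, and $\max_k\|\mu_k\|_\infty\le c_0$.

**Condition 2.** $\lambda_r\ge c_1$, $\lambda_{j+1}\le q\lambda_j$ for $j<r$, and $\lambda_1/\lambda_r\le c_3$.

**Condition 3.** $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. The sparsity bound $\Lambda=\Lambda(n)$ exceeds a sufficiently large constant, and $\Lambda s_n\to0$.

The first two are Conditions 1(b) and 2 of Luo and Qi (2015), with $q=1-c_2$. They can hold only if $c_3\ge q^{-(r-1)}$, so our restriction on $c_3$ asks for one more factor of $q^{-1}$.

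For a nonempty set $\mathcal I\subset\{1,\dots,r\}$, we consider two parameter spaces:

- $\Theta_0(\mathcal I)$ consists of the parameters that satisfy Conditions 1 and 2 and have $\|\alpha_j\|_1\le\Lambda$ for $j\in\mathcal I$.
- $\Theta_1(\mathcal I)$ is the subset on which also $\|\Sigma\alpha_j\|_1\le\Lambda$ for all $1\le j\le r$.

The assumption $\Lambda_p\le\Lambda$ corresponds to $\Theta_1(\{1,\dots,r\})$.

The target is $\alpha_i$ for some $i\in\mathcal I$. Throughout, $\{l,\dots,u\}$ is the longest run of consecutive integers in $\mathcal I$ that contains $i$, and $m=u-l+1$.

Let $T_h$ be the Chebyshev polynomial of degree $h\ge1$, let $\rho=(c_0-1)/(c_0+1)$, and put
$$t_h(x)=T_h\Big(\frac{c_0+c_0^{-1}-2x}{c_0-c_0^{-1}}\Big),\qquad \tau_h=t_h(0)=\frac{\rho^h+\rho^{-h}}2,\qquad f_h(x)=\frac{1-t_h(x)/\tau_h}{x}.$$
The polynomial $f_h$ has degree $h-1$, and $|xf_h(x)-1|\le\tau_h^{-1}$ on $[c_0^{-1},c_0]$. Define
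$$\chi_h=\frac{\tau_h+1}{\tau_h-1}=\Big(\frac{1+\rho^h}{1-\rho^h}\Big)^2,\qquad d=\min\{h\ge1:\ \chi_h<q^{-(m+2)}\}.\tag{2.2}$$
The sequence $\chi_h$ decreases to one. Its second term is the Kantorovich constant $\chi_2=(c_0+c_0^{-1})^2/4$.

## 3 Estimation of a sparse component without linear constraints

Divide each class evenly into a sufficiently large fixed number of groups. A group provides $\widehat M=K^{-1}\sum_k\bar x_k\eta_k^T$, where $\bar x_k$ are its class means, and the unbiased pooled covariance matrix $\widehat\Sigma$. Each step below uses groups not used before, and different superscripts indicate different groups. The estimator is set to zero if a step is undefined.

We first normalize the signal. Let
$$\widehat\sigma=\max\{\|\widehat M^Tw\|:\ \|w\|_1\le\Lambda,\ \|w\|^2\le c_0\},$$
and divide every later $\widehat M$ by $\widehat\sigma$. Rescaling $M$ does not change (2.1).

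Put $C_1=4c_0^2c_3$ and let $C_2$ be a large constant. Consider the compact set
$$\mathcal F=\{(v,w)\in\mathbb R^r\times\mathbb R^p:\ \|v\|\le1,\ \|w\|_1\le C_1^{1/2}\Lambda,\ \|\widehat\Sigma w-\widehat Mv\|_\infty\le C_2s_n\}.$$
Its last constraint is of the kind used by Cai and Liu (2011). Choose $(v^{(a)},w^{(a)})\in\mathcal F$, $1\le a\le r$, to maximize $|\det(v^{(1)},\dots,v^{(r)})|$. This is the barycentric spanner construction of Awerbuch and Kleinberg (2008).

For $\Theta_0$, let the columns of $U$ be an orthonormal basis of the span of the $w^{(a)}$. For $\Theta_1$, obtain $\widetilde M$ by soft-thresholding the entries of $\widehat M$ at $C_2s_n$, and include the columns of $\widetilde M$ in this span. In two further steps, compute
$$W=U(U^T\widehat\Sigma U)^{-1}U^T\widehat M,\qquad \widehat G_0=\widehat M^TW+W^T\widehat M-W^T\widehat\Sigma W.$$
The estimator is $\widehat\alpha_i=\widehat\lambda_i^{-1/2}W\widehat v_i$, where $(\widehat\lambda_i,\widehat v_i)$ is chosen in one of two ways.

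### 3.1 The case in which the order is preserved

We speak of *Case I* if $l=1$, or if the space is $\Theta_1$ and $\chi_2<q^{-(i-l+1)}$. Here $(\widehat\lambda_i,\widehat v_i)$ is the $i$-th eigenpair of $\widehat G_0$.

### 3.2 The case in which the order must be recovered

In the remaining situations, called *Case II*, put
$$J=\begin{cases}2,&u=r,\\ d+1,&u<r\text{ and the space is }\Theta_0,\\ \max(d-1,2),&u<r\text{ and the space is }\Theta_1.\end{cases}\tag{3.1}$$
The matrix $N=(M-\Sigma W)^T(M-\Sigma W)$ measures the signal that $W$ has missed. We estimate it by the symmetric part $\widehat N$ of
$$(\widehat M^{(1)}-\widehat\Sigma^{(1)}W)^T(\widehat M^{(2)}-\widehat\Sigma^{(2)}W).$$

If $u<r$, we also estimate $P=M^Tf_d(\Sigma)M$. Replace each term $M^T\Sigma^jM$ by
$$\widehat M^{(0)T}\widehat\Sigma^{(j)}\cdots\widehat\Sigma^{(1)}\widehat M^{(d)},\qquad 0\le j\le d-1,$$
and call the symmetric part of the result $\widehat P$. For $\Theta_1$, use $\widetilde M$ at both ends of the product instead.

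Let $\mathcal G$ be the compact set of symmetric $r\times r$ matrices whose eigenvalues lie in $[C_1^{-1},C_1]$ and satisfy $\lambda_{j+1}\le q\lambda_j$. Put $\delta_n=(\Lambda s_n+p^{J-1}/n^J)^{1/4}$. Let $\widehat G$ minimize
$$\Psi(G')=\sum_{j=l}^u\Big\{\|(G'-\widehat G_0)v_j(G')\|+\|\widehat Nv_j(G')\|\Big\}$$
over $G'\in\mathcal G$, subject to
$$-\delta_nI\preceq G'-\widehat G_0\preceq c_0\widehat N+\delta_nI\tag{3.2}$$
and, if $u<r$, also to
$$(1-\tau_d^{-1})G'-\delta_nI\preceq\widehat P\preceq(1+\tau_d^{-1})G'+\delta_nI.\tag{3.3}$$
Then $(\widehat\lambda_i,\widehat v_i)$ is the $i$-th eigenpair of $\widehat G$.

## 4 Consistency thresholds and minimax rates

The loss is $\mathcal L=\min_\pm\|\widehat\alpha_i\pm\alpha_i\|^2$ for a component and $\mathcal L=\|\widehat Q_j-Q_j\|^2$ for a subspace.

**Definition 1.** A target is *estimable* over $\Theta$ if some estimator has $\mathcal L=o_p(1)$ uniformly over $\Theta$. Its *minimax rate* is $a_n$ if some estimator has $\mathcal L=O_p(a_n)$ uniformly over $\Theta$ and, for some $c>0$,
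$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_\Theta\ \mathbb P(\mathcal L\ge ca_n)>0.$$

### 4.1 The case of arbitrary constraint vectors

**Theorem 4.1.** *Suppose that Condition 3 holds, and consider the estimation of $\alpha_i$, $i\in\mathcal I$, over $\Theta_0(\mathcal I)$.*

*(a) If $l=1$, the minimax rate is $\Lambda s_n$.*

*(b) If $l>1$ and $u=r$, then $\alpha_i$ is estimable if and only if $n/p^{1/2}\to\infty$.*

*(c) If $l>1$ and $u<r$, then $\alpha_i$ is estimable if and only if $n/p^{1-1/(d+1)}\to\infty$.*

*When $\alpha_i$ is estimable in (b) or (c), the minimax rate is $\Lambda s_n+p/n^2$.*

### 4.2 The case of sparse constraint vectors

**Theorem 4.2.** *Suppose that Condition 3 holds, and consider the estimation of $\alpha_i$, $i\in\mathcal I$, over $\Theta_1(\mathcal I)$.*

*(a) If $l=1$ or $\chi_2<q^{-(i-l+1)}$, the minimax rate is $\Lambda s_n$.*

*(b) Otherwise, let $J=2$ if $u=r$ and $J=\max(d-1,2)$ if $u<r$. Then $\alpha_i$ is estimable if and only if $n/p^{1-1/J}\to\infty$. When this holds, the minimax rate is $\Lambda s_n+p/n^2$.*

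**Remark 1.**

1. Let $J$ be as in (3.1). If $J\ge3$, then above the threshold $p/n^2=o(n^{-1/2})$. The rate is then $\Lambda s_n$, just as if all components were sparse. At the threshold the error jumps from this rate to a constant.
2. Only the run containing $i$ matters. Sparsity of components outside it changes neither the threshold nor the rate. The lower bounds use at most one dense component.
3. For fixed $c_0$, the integer $d$ tends to infinity as $q\uparrow1$. The exponents in Theorem 4.1(c) and, for $u<r$, in Theorem 4.2(b) then approach one.

The next theorem concerns the subspaces that the thresholding step of Luo and Qi (2015) estimates.

**Theorem 4.3.** *Suppose that Condition 3 holds. Let $1\le j<r$ and consider the estimation of $Q_j$ over $\Theta_1(\mathcal I)$.*

*(a) If $\{1,\dots,j\}\subset\mathcal I$, then $Q_j$ is estimable.*

*(b) If $\{j+1,\dots,r\}\subset\mathcal I$, then $Q_j$ is estimable if and only if $\alpha_{j+1}$ is.*

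*(c) If neither inclusion holds, then $Q_j$ is not estimable, even when the class means are known.*

Consider the example of Section 1 with $\mathcal I=\{2\}$, sparse constraint vectors and $n^{1+\epsilon}\le p\ll n^{3/2}$. The component $\alpha_2$ can be estimated at the rate $\Lambda s_n$. Yet no procedure estimates the direction of $\Sigma\alpha_1$ uniformly consistently. Thus these thresholds cannot be reached by an argument that first establishes the consistency of the constraints.

The estimators use $\mathcal I$, $\Lambda$ and the constants in Conditions 1 and 2. We do not study adaptation to these quantities or the misclassification error.

## Appendix A: Proofs of theorems

Five lemmas are needed. Uniform upper bounds are obtained by arguing along an arbitrary sequence of parameters. In Lemmas 1 and 2 and Section A.1, $M$ and $G$ stand for $M/\widehat\sigma$ and $G/\widehat\sigma^2$. Put
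$$\Delta=\Sigma^{-1}M-W,\qquad H=\Delta^T\Sigma\Delta,\qquad G_0=G-H=M^TW+W^TM-W^T\Sigma W.$$
Since $N=\Delta^T\Sigma^2\Delta$ and $|xf_d(x)-1|\le\tau_d^{-1}$ on the spectrum of $\Sigma$,
$$0\preceq H\preceq c_0N,\qquad(1-\tau_d^{-1})G\preceq P\preceq(1+\tau_d^{-1})G.\tag{A.1}$$

**Lemma 1.** *With probability tending to one, $G\in\mathcal G$, $\widehat\sigma\ge\sqrt{c_1}/2$ and $\|W\|\le C$. For $j\in\mathcal I$ we have $\|\Delta v_j\|^2=O_p(\Lambda s_n)$. For $\Theta_1$ we also have $\|\widetilde M-M\|^2=O_p(\Lambda s_n)$ and $G_0\succeq G/\chi_2-o_p(1)I$.*

**Lemma 2.** *We have $\|\widehat G_0-G_0\|=O_p(n^{-1/2})$ and $\|\widehat N-N\|=O_p(\sqrt p/n)$. In Case II with $u<r$, we have $\|\widehat P-P\|^2=O_p(\Lambda s_n+p^{J-1}/n^J)$.*

**Lemma 3.** *Let $G,G'\in\mathcal G$, and suppose that $G-G'$ annihilates $v_j(G)$ and $v_j(G')$ for $l\le j\le u$. If $u<r$, suppose also that $G\preceq\chi_dG'$ and $G'\preceq\chi_dG$. Then $v_i(G)=\pm v_i(G')$.*

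For $y\in\mathbb R^L$ and $S\in\mathbb R^{L\times L}$, let $\mathsf P_{a,b}(y,S)$ be the law of the $a\times b$ matrix
$$Z+(e_1y^T+FS)E^T.$$
Here $Z$, $F$ and $E$ have sizes $a\times b$, $a\times L$ and $b\times L$, and all their entries are independent standard normal variables.

**Lemma 4.** *Fix $L$ and $k\ge0$. Let $p/n\to\infty$, and let $(a,b)$ be $(n,p)$ or $(p,n)$. Suppose that $\|y_\pm\|^2=O(n/b)$, $\|S_\pm\|^2=O(1/p)$ and*
$$y_+^T(S_+^TS_+)^jy_+=y_-^T(S_-^TS_-)^jy_-,\qquad0\le j<k.$$
*Then*
$$\mathrm{KL}\big(\mathsf P_{a,b}(y_+,S_+)\,\|\,\mathsf P_{a,b}(y_-,S_-)\big)=O\Big(\frac{n^2}{b}\Big(\frac np\Big)^k+\frac np\Big).$$

**Lemma 5.** *Fix $h\ge1$ and $g_\pm>0$ with $1<g_+/g_-\le\chi_h$. Let $p/n\to\infty$ and $p^{-1/2}\ll\zeta\ll1$. There are two priors, indexed by $\pm$, on a vector $\psi\in\mathbb R^p$ and a covariance matrix $\Gamma$, with the following properties. With probability tending to one,*
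$$c_0^{-1}I\preceq\Gamma\preceq c_0I,\qquad|\psi^T\Gamma^{-1}\psi/g_\pm-1|\le2\zeta.$$
*For any nonrandom $\omega\in\mathbb R^n$ with $\|\omega\|^2=O(n)$, the two mixture laws of a sample of independent $N(\omega_t\psi,\Gamma)$ vectors, $1\le t\le n$, have divergence $O(n^{h'}/p^{h'-1}+n/p)$. The priors can be chosen in either of two versions:*

*(i) $h'=h+2$, and $\psi$ is a centered isotropic normal vector with $\mathbb E\|\psi\|^2=O(1)$;*

*(ii) $h'=h$, and $\psi$ is the same constant multiple of $e_1$ under both priors.*

### A.1 Proof of the upper bounds in Theorems 4.1 and 4.2

Let $\gamma_n=\sqrt{\Lambda s_n}$ in Case I and $\gamma_n=\sqrt{\Lambda s_n}+\sqrt p/n$ in Case II. By (2.1) and Lemma 1, it suffices to show that, for a suitable sign,
$$\|\widehat v_i-v_i\|+|\widehat\lambda_i-\lambda_i|=O_p(\gamma_n).\tag{A.2}$$
Lemma 1 also gives
$$\|Hv_j\|+\|Nv_j\|=O_p(\sqrt{\Lambda s_n}),\qquad j\in\mathcal I.\tag{A.3}$$

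*Case I.* Let $\Pi$ be the projection onto the orthogonal complement of $v_l,\dots,v_i$, and let $G_1=G-\Pi H\Pi$. By (A.3) and Lemma 2, $\|\widehat G_0-G_1\|=O_p(\gamma_n)$. The pairs $(\lambda_j,v_j)$, $l\le j\le i$, are eigenpairs of $G_1$.

Consider the eigenvalues of $G_1$ on the range of $\Pi$. Since $G_1\preceq G$, all but the largest $l-1$ of them are at most $q\lambda_i$. If $l>1$, the space is $\Theta_1$. By Lemma 1, the largest $l-1$ are then at least
$$\lambda_{l-1}/\chi_2-o_p(1)\ge\lambda_i\,q^{-(i-l+1)}/\chi_2-o_p(1),$$
and $q^{-(i-l+1)}/\chi_2>1$. So, with probability tending to one, $\lambda_i$ is the $i$-th eigenvalue of $G_1$ and is separated from the others by a constant. The inequalities of Weyl and of Davis and Kahan give (A.2).

*Case II.* Suppose that $n/p^{1-1/J}\to\infty$. Then $\delta_n\to0$, and the errors in Lemma 2 are $o_p(\delta_n)$. By (A.1), $G$ is feasible with probability tending to one. By (A.3),
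$$\Psi(\widehat G)\le\Psi(G)=O_p(\gamma_n).\tag{A.4}$$

We first identify the index. For $G'\in\{G,\widehat G\}$, put $D=G'-G_0+2\delta_nI$. By (3.2), with probability tending to one,
$$0\preceq D\preceq c_0N+4\delta_nI.$$
If $x$ is any of $v_j(G)$ and $v_j(\widehat G)$, $l\le j\le u$, then $\|Nx\|=o_p(1)$ by (A.4). Hence $\|Dx\|^2\le\|D\|\,x^TDx=o_p(1)$, and so $\|(G-\widehat G)x\|=o_p(1)$. If $u<r$, then (A.1) and (3.3) also give
$$G\preceq\chi_d\widehat G+o_p(1)I,\qquad \widehat G\preceq\chi_dG+o_p(1)I.$$
Thus the hypotheses of Lemma 3 hold up to $o_p(1)$. The set $\mathcal G$ is compact and the eigenprojections are continuous on it. It follows that $\widehat v_i^Tv_i\to1$ in probability, for a suitable sign.

We now obtain the rate. Both $\|(G_0-\widehat\lambda_iI)\widehat v_i\|$ and $\|(G_0-\lambda_iI)v_i\|$ are $O_p(\gamma_n)$. Evaluating $\widehat v_i^TG_0v_i$ in these two ways gives $|\widehat\lambda_i-\lambda_i|=O_p(\gamma_n)$.

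Let $x=\widehat v_i-(\widehat v_i^Tv_i)v_i$. Then $\|(G_0-\lambda_iI)x\|+\|Nx\|=O_p(\gamma_n)$. By (A.1), $\|Hx\|^2\le c_0\|H\|\,\|x\|\,\|Nx\|$. Since $x$ is orthogonal to $v_i$, the eigenvalue spacing yields
$$c\|x\|\le\|(G-\lambda_iI)x\|\le O_p(\gamma_n)+\|Hx\|\le O_p(\gamma_n)+\{\|x\|\,O_p(\gamma_n)\}^{1/2}.$$
Therefore $\|x\|=O_p(\gamma_n)$, which proves (A.2). ∎

### A.2 Proof of the lower bounds in Theorems 4.1 and 4.2

We use the following standard facts (Tsybakov, 2009, Chapter 2). Suppose that two priors give mass $1-o(1)$ to two subsets of $\Theta$ whose targets are at least $2\delta$ apart in the metric $\mathcal L^{1/2}$. Then every estimator satisfies
$$\sup_\Theta\mathbb P(\mathcal L\ge\delta^2)\ge(1-\mathrm{TV})/2-o(1),$$
where TV is the total variation distance between the mixtures. Moreover, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$.

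Let $\ell_j=\ell q^j$, with a constant $\ell$ so large that all Fisher eigenvalues below exceed $c_1$. Let $\beta_1,\dots,\beta_{r+1}$ be the normalized indicators of disjoint blocks of $k_0$ coordinates. Put $R=(\beta_1,\dots,\beta_r)$, and let $p'=p-(r+1)k_0$ be the number of remaining coordinates.

In each construction, $\mu_k$ is a vector of bounded length in the span of the $\beta_j$, plus a vector whose $l_\infty$ norm tends to zero in probability. A large constant $k_0$ therefore ensures $\|\mu_k\|_\infty\le c_0$. In Condition 3 we require $\Lambda\ge2\{c_0(r+1)k_0\}^{1/2}$. Any $\alpha_j$ or $\Sigma\alpha_j$ in the span of the $\beta$'s then satisfies its $l_1$ bound.

**Step 1: the term $\Lambda s_n$.** Let $k=\lfloor\Lambda/s_n\rfloor$. For large $n$ we have $1\le k\le n$, so $\log(p'/k)\ge c\log p$. Consider unit vectors $z$ with $k$ entries equal to $k^{-1/2}$, supported outside the blocks. The Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) gives $\exp(ck\log p)$ such vectors with squared mutual distances at least $1/2$.

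Take $\Sigma=I$, and let $M$ have columns $\ell_j^{1/2}\alpha_j$, where
$$\alpha_j=\beta_j\ \ (j\ne i),\qquad\alpha_i=\sqrt{1-\delta^2}\,\beta_i+\delta z,\qquad\delta=c'\sqrt k\,s_n.$$
Since $\|\alpha_i\|_1\le\sqrt{k_0}+c'\Lambda$, these parameters belong to $\Theta_1(\mathcal I)$ for small $c'$. Their mutual divergences are at most $Cn\delta^2=Cc'^2k\log p$. For small $c'$, Fano's inequality gives a lower bound of order $\delta^2\asymp\Lambda s_n$.

**Step 2: the term $\min(1,p/n^2)$ in Case II.** Here $l>1$ and $l-1\notin\mathcal I$. Put $\varrho=q^{-(i-l+1)}$ and $\omega_\phi=e_{l-1}\cos\phi+e_i\sin\phi$. Let $D$ be $\mathrm{diag}(\ell_1,\dots,\ell_r)$ with the entry $\ell_{l-1}$ replaced by $\ell_i$. Let $z$ vanish on the blocks and have independent symmetric entries $\pm p'^{-1/2}$ elsewhere.

For $\Theta_0$, take
$$\Sigma=I,\qquad M=RD^{1/2}+\{(\varrho-1)\ell_i\}^{1/2}z\omega_\phi^T.$$
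For $\Theta_1$, take $M=\varrho^{1/4}RD^{1/2}$, and let $\Sigma$ be the covariance matrix of
$$\varrho^{1/4}R\xi+(\varrho^{1/2}-\varrho^{-1/2})^{1/2}z\,\omega_\phi^T\xi+\varrho^{-1/4}\xi'.$$
Here $\xi\sim N(0,I_r)$ and $\xi'\sim N(0,I-RR^T)$ are independent. On the plane spanned by $R\omega_\phi$ and $z$, this matrix has diagonal entries $\sqrt\varrho$ and off-diagonal entry $\sqrt{\varrho-1}$. Its eigenvalues are thus $\sqrt\varrho\pm\sqrt{\varrho-1}$ and $\varrho^{\pm1/2}$. They lie in $[c_0^{-1},c_0]$ because $\varrho\le\chi_2$ in Case II.

In both models,
$$G=D+(\varrho-1)\ell_i\,\omega_\phi\omega_\phi^T.$$
Its eigenvalues are $\ell_1,\dots,\ell_r$, with $v_{l-1}=\omega_\phi$ and $v_i=\omega_{\phi+\pi/2}$. For $j\ne l-1$, the component $\alpha_j$ is a constant multiple of $Rv_j$. Hence the parameters lie in the required space. The targets at $0$ and at $\phi\le1$ are at distance at least $c\phi$.

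The law of the data projected on $R$ does not depend on $(\phi,z)$. Condition on these projections. The $p'$ columns of the data matrix outside the blocks are then independent. Up to a fixed scale, each has law
$$\tfrac12N(g_\phi,I_n)+\tfrac12N(-g_\phi,I_n),\qquad g_\phi=Y\omega_\phi/\sqrt{p'}.$$
The $n\times r$ matrix $Y$ is determined by the labels and the projections, and $\|Y\|^2\le Cn$ with probability tending to one. The rest of the data is independent noise.

Relative to $N(0,I_n)$, this mixture has density $L_g(x)=e^{-\|g\|^2/2}\cosh(g^Tx)\ge e^{-\|g\|^2/2}$, and $\mathbb EL_gL_{g'}=\cosh(g^Tg')$. If $\|g\|,\|g'\|\le t\le1$, the chi-square divergence between two such mixtures is therefore at most
$$e^{1/2}\,\mathbb E(L_g-L_{g'})^2=e^{1/2}\sum_{s=2,4,\dots}\frac{\|g^{\otimes s}-g'^{\otimes s}\|^2}{s!}\le Ct^2\|g-g'\|^2.$$
Summing the Kullback–Leibler divergences over the columns gives $\mathrm{TV}\le Cn\phi/\sqrt p+o(1)$. The choice $\phi=c\min(1,\sqrt p/n)$ proves a lower bound of order $\min(1,p/n^2)$.

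Steps 1 and 2 give the lower bounds for all the stated rates. Step 2 also proves necessity when $J=2$.

**Step 3: necessity when $J\ge3$.** Now $1<l\le u<r$ and $d\ge2$. Put $g_+=\ell_{l-1}$ and $g_-=\ell_{u+2}$. By the definition of $d$,
$$g_+/g_-=q^{-(m+2)}\le\chi_{d-1}.$$
Apply Lemma 5 with $h=d-1$ and $\zeta=(np)^{-1/4}$ on the orthogonal complement of the columns of $R$, taking $\beta_{r+1}$ as the first basis vector. Use version (i) for $\Theta_0$ and version (ii) for $\Theta_1$. In both cases $h'=J$.

Choose $\kappa>1$ with $\kappa^2q^{-r}<c_3$, and define
$$a_j=\begin{cases}\kappa\ell_j,&1\le j\le l-2,\\ \ell_{j+1},&l-1\le j\le u,\\ \ell_{j+2}/\kappa,&u+1\le j\le r-1.\end{cases}$$
Under hypothesis $\pm$, let $\Sigma=I_r\oplus\Gamma$. Let the columns of $M$ be $\{(1\mp2\zeta)a_j\}^{1/2}\beta_j$ for $j<r$, followed by $\psi$. Then $G$ is diagonal, and its last entry is $g=\psi^T\Gamma^{-1}\psi$. The following statements hold with probability tending to one.

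- Under $+$, we have $g\ge(1-2\zeta)a_{l-1}/q$. The eigenvalue $g$ has index $l-1\notin\mathcal I$, and $\alpha_i=\beta_{i-1}$.
- Under $-$, we have $g\le q(1+2\zeta)a_u$. The eigenvalue $g$ has index $u+1\notin\mathcal I$, and $\alpha_i=\beta_i$.

The factor $\kappa$ gives the required spacing on the other side of $g$, so Condition 2 holds. All other components are among the $\beta_j$. In version (ii), the remaining constraint vector is a multiple of $\beta_{r+1}$. Both priors therefore concentrate on the required space.

The projections on $R$ are independent of the rest of the data and contribute $O(n\zeta^2)=o(1)$ to the divergence. Hence
$$\mathrm{KL}\le Cn^J/p^{J-1}+o(1).$$
If $n/p^{1-1/J}$ does not tend to infinity, this is bounded along a subsequence. The two targets are orthogonal unit vectors, so $\alpha_i$ is not estimable. ∎

### A.3 Proof of Theorem 4.3

By (2.1), the range of $Q_j$ is the image of $\mathrm{span}(v_1,\dots,v_j)$ under $M$. After normalization, the singular values of $M$ are bounded away from zero and infinity, and $\widetilde M$ is consistent. It therefore suffices to estimate either $v_1,\dots,v_j$ or $v_{j+1},\dots,v_r$. Part (a) follows from (A.2).

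In (b), the indices $j+1,\dots,r$ belong to one run, with $u=r$. If $\alpha_{j+1}$ is estimable, then either $n/\sqrt p\to\infty$ or Case I holds for all these indices. In both situations (A.2) applies to each of them. If $\alpha_{j+1}$ is not estimable, use Step 2 of Section A.2 with $i=j+1$. Along a subsequence $\phi$ is bounded away from zero, and the two projections $Q_j$ are at distance $\sin\phi$.

For (c), choose $j_1\le j<j_2$ outside $\mathcal I$ and put $\omega=e_{j_1}+e_{j_2}$. Let $D$ be a fixed diagonal matrix whose entries satisfy Condition 2 with strict inequalities. Choose $h$ so large that $n^h/p^{h-1}\to0$. Apply version (ii) of Lemma 5 as in Step 3, with $g_+=\chi_hg_-$ a small constant, and take
$$\Sigma=I_r\oplus\Gamma,\qquad M=RD^{1/2}+\psi\omega^T.$$
The means are the same under both priors, and
$$G=D+(g_\pm+o_p(1))\,\omega\omega^T.$$
For small $g_+$, Condition 2 continues to hold. Also $\alpha_k=\beta_k$ for $k\ne j_1,j_2$, and all constraint vectors lie in the span of the $\beta$'s. So both priors concentrate on $\Theta_1(\mathcal I)$.

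The eigenvector $v_{j_1}$ converges to $e_{j_1}\cos\phi_\pm+e_{j_2}\sin\phi_\pm$, where
$$\tan2\phi_\pm=2g_\pm/(D_{j_1j_1}-D_{j_2j_2}).$$
The two angles differ, and $M$ is a fixed injective matrix in the basis $\beta_1,\dots,\beta_{r+1}$. Thus the two projections $Q_j$ remain a positive distance apart, while $\mathrm{KL}\to0$. ∎

## Appendix B: Proofs of technical lemmas

**Proof of Lemma 1.** Before normalization, the largest absolute entry of $\widehat M-M$ is $O_p(s_n)$. So $\widehat\sigma$ differs by $O_p(\Lambda s_n)$ from the same maximum computed with $M$. That maximum is at least $\|M^T\alpha_i\|=\sqrt{\lambda_i}$ and at most $c_0\sqrt{\lambda_1}$. Hence, with probability tending to one,
$$\sqrt{\lambda_i}/2\le\widehat\sigma\le2c_0\sqrt{\lambda_1},$$
and the normalized $G$ lies in $\mathcal G$. Condition on such a value of $\widehat\sigma$.

For $j\in\mathcal I$, put $w_j=\Sigma^{-1}Mv_j$. Then $\|w_j\|_1\le C_1^{1/2}\Lambda$, $\|w_j\|\le C$, and
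$$\widehat\Sigma w_j-\widehat Mv_j=(\widehat\Sigma-\Sigma)w_j-(\widehat M-M)v_j.$$
Bernstein's inequality and a union bound show that, for large $C_2$, $(v_j,w_j)\in\mathcal F$ with probability tending to one.

The set $\mathcal F$ contains $(v,0)$ for all small $v$, so the maximal determinant is positive. By Cramer's rule and maximality, $v_j=\sum_ax_av^{(a)}$ with $|x_a|\le1$. The vector $w=w_j-\sum_ax_aw^{(a)}$ satisfies $\|w\|_1\le C\Lambda$ and $\|\widehat\Sigma w\|_\infty\le Cs_n$. Therefore $w^T\widehat\Sigma w\le C\Lambda s_n$.

The matrix $\widehat\Sigma$ is a normalized Wishart matrix with at least $cn$ degrees of freedom. By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-Ce^{-cn}$,
$$\|\widehat\Sigma^{1/2}x\|\ge\tfrac14\|\Sigma^{1/2}x\|-Cs_n\|x\|_1\qquad\text{for all }x\in\mathbb R^p.$$
It follows that $\|w\|^2\le C\Lambda s_n$. Thus $w_j$ is within $C\sqrt{\Lambda s_n}$ of the range of $U$.

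Let $\overline W=U(U^T\Sigma U)^{-1}U^TM$, which has bounded norm. Since $U$ has at most $2r$ columns and is independent of the group used for $W$, we have $\|W-\overline W\|=O_p(n^{-1/2})$. For each $v$, the vector $\overline Wv$ minimizes $\|\Sigma^{1/2}(\Sigma^{-1}Mv-w)\|$ over $w$ in the range of $U$. This proves the claims about $W$ and $\Delta v_j$.

For $\Theta_1$, we have $\|Mv_j\|_1\le C\Lambda$ for all $j$, so $\sum_{a,b}|M_{ab}|\le C\Lambda$. With probability tending to one, soft-thresholding leaves an error of at most $\min(|M_{ab}|,2C_2s_n)$ in every entry. Hence $\|\widetilde M-M\|^2\le C\Lambda s_n$.

Finally, put $t=2/(c_0+c_0^{-1})$. On $[c_0^{-1},c_0]$ we have $(1-tx)^2\le1-\chi_2^{-1}$. Comparing $\overline Wv$ with $t\widetilde Mv$ gives, uniformly over unit vectors $v$,
$$v^THv\le v^TM^T\Sigma^{-1}(I-t\Sigma)^2Mv+o_p(1)\le(1-\chi_2^{-1})v^TGv+o_p(1).\qquad∎$$

**Proof of Lemma 2.** Condition on $\widehat\sigma$, $W$ and $\widetilde M$, on the event supplied by Lemma 1. Each column of $\widehat M$ has covariance at most $(C/n)I$. For fixed $x$, with $n'\ge cn$ the degrees of freedom,
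$$\mathrm{Cov}(\widehat\Sigma x)=\{(x^T\Sigma x)\Sigma+\Sigma xx^T\Sigma\}/n'\preceq(C\|x\|^2/n)I.$$
If $x$ and $y$ are independent, with bounded means and covariances at most $\sigma_xI$ and $\sigma_yI$, then
$$\mathrm{Var}(x^Ty)\le C(\sigma_x+\sigma_y)+p\sigma_x\sigma_y.\tag{B.1}$$
The estimators $\widehat G_0$ and $\widehat N$ are unbiased, so these bounds give the first two claims.

For a new group, $\widehat\Sigma x$ has bounded mean and covariance at most $C\{1/n+(p/n)\sigma_x\}I$. Consider $\widehat\Sigma^{(j)}\cdots\widehat\Sigma^{(1)}x$ and use induction on $j$.

- If $x$ is a column of $\widehat M^{(d)}$, its covariance is at most $(Cp^j/n^{j+1})I$. By (B.1), the entries of the $j$-th term of $\widehat P$ have variance $O(p^{j+1}/n^{j+2})$.
- If $x$ is a column of $\widetilde M$ and $j\ge1$, its covariance is at most $(Cp^{j-1}/n^j)I$. The entries of the $j$-th term have variance $O(p^{j-1}/n^j)$.

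Since $j\le d-1$, these variances are $O(p^{J-1}/n^J)$. For $\Theta_0$, $\widehat P$ is unbiased. For $\Theta_1$, its conditional mean is $\widetilde M^Tf_d(\Sigma)\widetilde M=P+O_p(\sqrt{\Lambda s_n})$. ∎

**Proof of Lemma 3.** Use primes for the eigenpairs of $G'$. For $l\le j\le u$, both $(\lambda_j,v_j)$ and $(\lambda_j',v_j')$ are eigenpairs of both matrices.

Suppose first that $\lambda_l=\lambda_l'$. Since $\lambda_l'>\dots>\lambda_u'$ are eigenvalues of $G$, we have $\lambda_j'\le\lambda_j$ throughout the run. The reverse inequality holds by symmetry. The eigenvalues are simple, so $v_i=\pm v_i'$.

Otherwise we may assume $\lambda_l>\lambda_l'$. The same reasoning gives $u<r$ and
$$\lambda_u'\le\lambda_{u+1}\le q^m\lambda_l.$$
Let $\mathcal S$ be the span of all $v_j$ and $v_j'$ with $l\le j\le u$. Its dimension is at least $m+1$. It is spanned by common eigenvectors with eigenvalues in $[\lambda_u',\lambda_l]$. Hence both $\mathrm{span}(v_1,\dots,v_{l-1})$ and $\mathrm{span}(v_{u+1}',\dots,v_r')$ lie in $\mathcal S^\perp$.

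The dimensions of these two spaces add up to $r-m>\dim\mathcal S^\perp$, so they share a unit vector $x$. Then
$$x^TGx\ge\lambda_l/q,\qquad x^TG'x\le q\lambda_u'\le q^{m+1}\lambda_l.$$
This contradicts $G\preceq\chi_dG'$, because $\chi_d<q^{-(m+2)}$. ∎

**Proof of Lemma 4.** We expose rows and columns alternately, as in the bidiagonalization of a normal matrix (Silverstein, 1985).

*One step.* Let $X\sim\mathsf P_{a,b}(y,S)$. Let $\xi^T$ be the first row of $F$, and put $z=y+S^T\xi$. Given $\xi$, the first row $x^T$ of $X$ has law $N(0,(1+\|z\|^2)I_b)$. Given $(\xi,x)$,
$$E=\frac{xz^T}{1+\|z\|^2}+E'(I+zz^T)^{-1/2},$$
where $E'$ is a standard normal matrix.

The transpose of the remaining rows of $X$ is $Z_*^T+ES^TF_*^T$, where $*$ indicates deletion of the first row. Multiply it on the left by an orthogonal matrix, depending only on $x$, that maps $x$ to $\|x\|e_1$. The result $X'$ has conditional law $\mathsf P_{b,a-1}(y',S')$, with
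$$y'=\frac{\|x\|\,Sz}{1+\|z\|^2},\qquad S'=(I+zz^T)^{-1/2}S^T.\tag{B.2}$$
Moreover, $X$ is a function of $(x,X')$.

*The chain rule.* Repeat this step until the matrix is empty, which takes at most $2n$ steps. We obtain pairs $(\xi_j,x_j)$, $j\ge0$. Under both hypotheses, $\xi_j$ is standard normal and independent of the past. Let $z_j^\pm$ and $S_j^\pm$ be computed from the same pairs, starting from $(y_\pm,S_\pm)$.

Put $b_j=b$ for even $j$ and $b_j=a$ for odd $j$. The dimension of $x_j$ is at most $b_j$. For variances $\sigma,\sigma'\ge1$, the divergence between $N(0,\sigma)$ and $N(0,\sigma')$ is at most $(\sigma-\sigma')^2/2$. The data processing inequality and the chain rule give
$$\mathrm{KL}\le\sum_jb_j\,\mathbb E_+\big(\|z_j^+\|^2-\|z_j^-\|^2\big)^2.\tag{B.3}$$
Define $\theta_0^2=n/b$ and $\theta_{j+1}^2=\theta_j^2b_j/p$. Since $b_jb_{j+1}=np$,
$$b_j\theta_j^4=(n^2/b)(n/p)^j,\qquad\theta_0\le1,\qquad\theta_{j+1}^2\le n/p.\tag{B.4}$$

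*The terms with $j\ge k$.* By (B.2), $\|S_j^\pm\|\le Cp^{-1/2}$ for all $j$. Put $V_j=\|z_j^+\|+\|z_j^-\|$. Under $+$, the variable $\kappa_j=\|x_j\|(1+\|z_j^+\|^2)^{-1/2}$ is independent of $V_j$ and has a chi distribution with at most $b_j$ degrees of freedom. For either sign,
$$\frac{(1+\|z_j^+\|^2)^{1/2}\,\|z_j^\pm\|}{1+\|z_j^\pm\|^2}\le V_j.$$
Consequently,
$$V_0\le C(\theta_0+p^{-1/2}\|\xi_0\|),\qquad V_{j+1}\le Cp^{-1/2}(\kappa_jV_j+\|\xi_{j+1}\|).\tag{B.5}$$
Taking fourth moments gives, for a constant $C_*$,
$$\mathbb E_+V_{j+1}^4\le C_*(b_j/p)^2\,\mathbb E_+V_j^4+C_*p^{-2}.$$
The product of two consecutive coefficients is $C_*^2(n/p)^2$, which is at most $1/2$ for large $n$. Hence $\mathbb E_+V_j^4\le C(C_*^j\theta_j^4+p^{-2})$, uniformly in $j$. By (B.4), the terms of (B.3) with $j\ge k$ add up to at most
$$C\frac{n^2}b\sum_{j\ge k}\Big(\frac{C_*n}p\Big)^j+\frac{Cn}p=O\Big(\frac{n^2}b\Big(\frac np\Big)^k+\frac np\Big).$$

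*The terms with $j<k$.* Let $(\bar y_j^\pm,\bar S_j^\pm)$ follow (B.2) from the same starting points and with the same $x_j$, but with every $\xi_j$ replaced by zero. In one such step, with $D=\bar S^T\bar S$,
$$\bar y'^T(\bar S'^T\bar S')^s\bar y'=\frac{\|x\|^2}{(1+\|\bar y\|^2)^2}\ \bar y^TD\Big\{\Big(I-\frac{\bar y\bar y^T}{1+\|\bar y\|^2}\Big)D\Big\}^s\bar y.$$
The right side depends only on $\|x\|$ and on $\bar y^TD^t\bar y$ for $0\le t\le s+1$. Each step thus loses at most one matched moment, and
$$\|\bar y_j^+\|=\|\bar y_j^-\|,\qquad j<k.\tag{B.6}$$

Let $\mathcal R$ denote a random variable, varying from place to place, each of whose moments under $+$ is bounded in $n$. By (B.5), $\|x_j\|\le\mathcal R\sqrt{b_j}$ for $j<k$. The maps $z\mapsto z/(1+\|z\|^2)$ and $z\mapsto(I+zz^T)^{-1/2}$ are bounded by one and Lipschitz. Suppressing the sign, we obtain
$$\|z_{j+1}-\bar y_{j+1}\|\le C\|x_j\|\big(p^{-1/2}\|z_j-\bar y_j\|+\|S_j-\bar S_j\|\big)+Cp^{-1/2}\|\xi_{j+1}\|,$$
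$$\|S_{j+1}-\bar S_{j+1}\|\le\|S_j-\bar S_j\|+Cp^{-1/2}\|z_j-\bar y_j\|.$$
Induction over the fixed range $j<k$ gives
$$\|\bar y_j\|\le\mathcal R\theta_j,\qquad\|z_j-\bar y_j\|\le\mathcal Rp^{-1/2},\qquad\|S_j-\bar S_j\|\le\mathcal Rp^{-1}.$$
Together with (B.6), this yields
$$\big|\|z_j^+\|^2-\|z_j^-\|^2\big|\le\mathcal R(\theta_jp^{-1/2}+p^{-1}).$$
The $j$-th term of (B.3) is therefore $O(\theta_{j+1}^2+1/p)=O(n/p)$. ∎

**Proof of Lemma 5.** Let $x_0<\dots<x_h$ be the points of $[c_0^{-1},c_0]$ at which $t_h(x_a)=(-1)^a$. Give $x_a$ the mass $\prod_{b\ne a}|x_a-x_b|^{-1}$. Let $\nu_+$ consist of the points with even $a$ and $\nu_-$ of those with odd $a$.

A divided difference of order $h$ annihilates polynomials of lower degree. So $\nu_+$ and $\nu_-$ have equal moments of orders $0,\dots,h-1$. Integrating $f_h$ gives
$$(1-\tau_h^{-1})\int x^{-1}d\nu_+=(1+\tau_h^{-1})\int x^{-1}d\nu_-,$$
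so the ratio of the two integrals is $\chi_h$. By adding a common mass at $x_0$ and multiplying both measures by a constant, we arrange that $\int x^{-1}d\nu_\pm=g_\pm$. The moments still match.

Let $L=h+1$. Let $w_\pm\in\mathbb R^L$ have entries $\nu_\pm(\{x_a\})^{1/2}$, and put $A=(1-\zeta)\,\mathrm{diag}(c_0x_a-1)$. Then
$$w_+^TA^jw_+=w_-^TA^jw_-\quad(0\le j<h),\qquad0\preceq A\preceq(1-\zeta)(c_0^2-1)I,\tag{B.7}$$
$$g_\pm\le c_0w_\pm^T(I+A)^{-1}w_\pm\le g_\pm/(1-\zeta).\tag{B.8}$$
From now on we suppress the sign. In both versions, $\Gamma=c_0^{-1}(I+TT^T)$ for a random $p\times L$ matrix $T$.

*Version (i).* Let $E$ be a $p\times L$ standard normal matrix, and put
$$T=p^{-1/2}EA^{1/2},\qquad\psi=p^{-1/2}Ew.$$
Multiply the $n\times p$ data matrix by $\sqrt{c_0}$, and on the left by an orthogonal matrix that maps $\omega$ to $\|\omega\|e_1$. Its law becomes $\mathsf P_{n,p}(y,S)$, with
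$$y=\|\omega\|\sqrt{c_0/p}\;w,\qquad S=(A/p)^{1/2}.$$
By (B.7), Lemma 4 applies with $k=h$. The divergence is $O(n^{h+2}/p^{h+1}+n/p)$.

*Version (ii).* Put $\psi=\|w\|e_1$, which is the same under both priors. Let $\bar w=w/\|w\|$, let $F$ be a $p\times L$ standard normal matrix, and put
$$y=A^{1/2}\bar w,\qquad S=p^{-1/2}(I-\bar w\bar w^T)A^{1/2},\qquad T=e_1y^T+FS.$$
After centering, transposing and multiplying by $\sqrt{c_0}$, the data matrix has law $\mathsf P_{p,n}(y,S)$. Since $pS^TS=A-yy^T$, the quantity $y^T(S^TS)^jy$ is determined by $\bar w^TA^s\bar w$ for $s\le j+1$. Lemma 4 therefore applies with $k=h-1$. The divergence is $O(n^h/p^{h-1}+n/p)$.

In both versions, up to errors of order $O_p(p^{-1/2})$,
$$T^TT=A,\qquad T^T\psi=A^{1/2}w,\qquad\|\psi\|^2=\|w\|^2.$$
Since $p^{-1/2}=o(\zeta)$, the bound on $A$ in (B.7) gives the required bounds on $\Gamma$ with probability tending to one. The Woodbury identity gives
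$$\psi^T\Gamma^{-1}\psi=c_0w^T(I+A)^{-1}w+O_p(p^{-1/2}),$$
and (B.8) completes the proof. ∎

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74**, 97–114.

Bing, X., Li, B. and Wegkamp, M. (2024). A new regression lens on multi-class classification. arXiv:2402.14260.

Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* **106**, 1566–1577.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* **81**, 675–705.

Gao, C., Ma, Z., Ren, Z. and Zhou, H. H. (2015). Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.* **43**, 2168–2197.

Gaynanova, I. (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli* **26**, 286–322.

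Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Luo, R. and Qi, X. (2015). Sparse Fisher's discriminant analysis with thresholded linear constraints. arXiv:1508.01113.

Mai, Q., Yang, Y. and Zou, H. (2019). Multiclass sparse discriminant analysis. *Statist. Sinica* **29**, 97–111.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Qi, X., Luo, R., Carroll, R. J. and Zhao, H. (2015). Sparse regression by projection and sparse discriminant analysis. *J. Comput. Graph. Statist.* **24**, 416–438.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241–2259.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* **13**, 1364–1368.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

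Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Witten, D. M. and Tibshirani, R. (2011). Penalized classification using Fisher's linear discriminant. *J. R. Stat. Soc. B* **73**, 753–772.
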